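# The Price of an Unknown Parent Partition in Federated Causal Bandits on Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated combinatorial causal bandits, the parents of a node are partitioned into subsets, and each subset induces its own well-separated clustering of the $M$ agents. We ask what it costs not to know this partition. We study the one-layer parallel graph with $d$ independent binary parents, where every clustering satisfies $\sum_C\sqrt{|C|}\le\beta$.

Suppose that $d$ is superpolylogarithmic and subpolynomial in $M$, the intervention budget is between $2$ and $d/2$, the separation is $d^{-2}$, and the horizon satisfies $M\le T\le M^{O(1)}$. For every $\beta$ between an explicit threshold $M^{1/2+o(1)}$ and $M$, we determine the minimax regret up to $M^{o(1)}$ factors. It is $\beta\sqrt T$ if the partition is known and $(\beta+\beta^{1/3}M^{5/12})\sqrt T$ if it is not. Hiding the partition can therefore raise the regret from $M^{1/2}\sqrt T$ to $M^{7/12}\sqrt T$. In this regime the factor $M^{1/12}$ is the worst possible, and the polynomial loss disappears at $\beta=M^{5/8}$.

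## 1 INTRODUCTION

A causal bandit learner repeatedly intervenes on a causal model in order to maximize a target variable [Lattimore et al., 2016]. In the combinatorial version, it may set several variables at once [Feng and Chen, 2023]. Wu, Chen, Xu and Kong (henceforth Wu et al.) introduced a federated version, FedCCB, in which agents agree only in part. The parents of a node are split into subsets, and two agents may share their weights on one subset while differing on another.

Their algorithm, FedSCuB, is given the partition of the parents and learns one clustering per subset. Up to polynomial factors in the in-degree and logarithms, a subset with clusters $C$ contributes $\sum_C\sqrt{|C|T}$ to their regret bound. They remark that the partition need not be known, because one can cluster each weight separately.

However, separation does not pass from a subset to its coordinates. Two clusters may differ greatly in a weight that is irrelevant to the decision, and only slightly in a weight that determines it. The partition tells the learner which large differences predict which small ones. We show that this information can be worth a polynomial factor in the number of agents.

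Our results concern the parallel graph with independent binary parents and exact agreement within clusters. The learner knows the separation $\gamma$ and a bound $\beta$ on $\sum_C\sqrt{|C|}$.

- **Lower bound.** In the parameter regime of the abstract, every algorithm that is not given the partition has worst-case regret at least $\beta^{1/3}M^{5/12-o(1)}\sqrt T$ (Theorem 4.2). This holds with unlimited communication, even if all but two weights of each agent are revealed.
- **Matching upper bound.** We give an algorithm with regret $(\beta+\beta^{1/3}M^{5/12})\sqrt T+M/\gamma^2$, up to factors polynomial in $d$ and $\log(MT)$ (Theorem 4.1). Its running time is exponential in $d$. Given the partition, it avoids the term $\beta^{1/3}M^{5/12}$.
- **Exact exponents.** In the same regime, with $\beta=M^{\alpha+o(1)}$, hiding the partition changes the exponent of $M$ from $\alpha$ to $\max\{\alpha,(4\alpha+5)/12\}$ (Corollary 4.3).

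## 2 PROBLEM FORMULATION

Each agent $m\in[M]$ has a causal graph with parents $X_1,\dots,X_d$ pointing to a target $Y$. Its unknown weights $\theta_m\in[0,1]^d$ satisfy $\|\theta_m\|_1\le1$.

In each of $T$ rounds, every agent sets at most $K\le d$ parents to values in $[0,1]$. The other parents are independent Bernoulli$(1/2)$ variables, and $Y\sim\mathrm{Bernoulli}(\theta_m\cdot X)$. The agent observes $X$ and $Y$. The *gap* of an action is the agent's best expected reward minus that of the action. The regret $R(T)$ is the expected sum of gaps over all agents and rounds. Some optimal action always sets exactly $K$ parents to $1$.

**Cluster Structure.** A *clustering* $\pi$ is a partition of $[M]$. Its *cost* is $\sum_{C\in\pi}\sqrt{|C|}$, which lies in $[\sqrt M,M]$. For $J\subseteq[d]$, let $\mathcal C_J$ group the agents by the value of the restriction $\theta_m^J$.

Fix $\gamma\in(0,1]$ and $\beta\in[\sqrt M,M]$. For a partition $\mathcal P$ of $[d]$, let $\mathcal I_{\mathcal P}$ be the set of instances that satisfy the following two assumptions.

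**Assumption 2.1** (Separation). For every $J\in\mathcal P$ and all $m,m'$, either $\theta_m^J=\theta_{m'}^J$ or $\|\theta_m^J-\theta_{m'}^J\|_2\ge\gamma$.

**Assumption 2.2** (Cost). For every $J\in\mathcal P$, the cost of $\mathcal C_J$ is at most $\beta$.

The first is Assumptions 2.1 and 2.2 of Wu et al. with $\epsilon=0$. The second bounds the quantity that appears in their regret.

**Known and Unknown Partitions.** We compare
$$R^{\rm kn}=\max_{\mathcal P}\ \inf_{\mathcal A}\ \sup_{\mathcal I_{\mathcal P}}R(T),\qquad R^{\rm un}=\inf_{\mathcal A}\ \max_{\mathcal P}\ \sup_{\mathcal I_{\mathcal P}}R(T).$$
In both cases the algorithm $\mathcal A$ knows $M,T,d,K,\beta,\gamma$, may pool all observations, and is not told the clusterings. Clearly $R^{\rm kn}\le R^{\rm un}$.

We write $\ell=\lceil c_0(d+\log(MT))\rceil$ for a large absolute constant $c_0$. The symbols $O$ and $\Omega$ hide absolute constants.

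## 3 METHODOLOGY

This section describes the algorithm that matches our lower bound. Put $r=\beta$ if the partition is known, and $r=\beta+\beta^{1/3}M^{5/12}$ otherwise.

Whenever agent $m$ does not intervene on parent $j$, the quantity $2Y(2X_j-1)$ lies in $[-2,2]$ and has mean $\theta_{m,j}$. We call such an observation a *query*.

### 3.1 CANDIDATE CLUSTERINGS

For $T_0=\lceil25d\ell/\gamma^2\rceil$ rounds nobody intervenes, and each agent averages its queries into a vector $\bar\theta_m$. For every $J\subseteq[d]$, join $m$ and $m'$ when $\|\bar\theta_m^J-\bar\theta_{m'}^J\|_2\le\gamma/2$. Let $\pi_J$ be the clustering into connected components.

If the partition is unknown, the candidate set $\Pi$ consists of all $\pi_J$ with cost at most $\beta$. If it is known, we use $\Pi=\{\pi_J\}$ for the parents in $J\in\mathcal P$.

### 3.2 ESTIMATION BY PEELING

Algorithm 1 estimates one weight, written $\vartheta_m$, for most agents in a set $U$. Each candidate predicts only on its large clusters, and fresh data select one candidate. Its predictions become final, and the procedure repeats on the remaining agents.

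Call the nonempty sets $C\cap U$, $C\in\pi$, the *cells* of $\pi$. Let $U_\pi(a)$ be the union of the cells with more than $(a/\beta)^2$ agents. If $\pi$ has cost at most $\beta$, then
$$|U\setminus U_\pi(a)|\le a,\qquad U_\pi(a)\text{ consists of at most }\beta^2/a\text{ cells}.\tag{1}$$

**Algorithm 1** Peel$(U,\Pi,\Delta,t)$

1. Set $q=10\ell r/(\Delta\sqrt t)$, $\tau_0=\lceil16\ell/\Delta^2\rceil$, $\tau=\min\{t,\tau_0\}$ and $w=qt/\tau$.
2. While $u:=|U|>w$:
   - Draw independent sets $Z_1,Z_2\subseteq U$, including each agent independently with probability $f=w/u$.
   - Query each agent of $Z_1$ $\tau$ times. On each cell of $U_\pi(u/2)$, let $F_\pi$ be the average answer from that cell. Set $F_\pi=0$ wherever this leaves it undefined.
   - Query each agent of $Z_2$ a further $2\tau$ times. Average the two halves to get $y,y'\in\mathbb R^{Z_2}$.
   - Choose $\hat\pi\in\Pi$ with the least score. Output $\hat\vartheta=F_{\hat\pi}$ on $U_{\hat\pi}(u/2)$, and remove these agents from $U$.
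3. Query each remaining agent $\tau$ times and output its own average.

If $\tau=\tau_0$, single agents are measured accurately, and we use
$$\mathrm{score}(\pi)=\max\{|y_m-F_\pi(m)|:m\in Z_2\cap U_\pi(u/2)\},$$
with $\max\emptyset=0$. If $\tau<\tau_0$, we use
$$\mathrm{score}(\pi)=\max_{\pi'\in\Pi}\ \langle y-F_\pi,\ P_{\pi\pi'}(y'-F_\pi)\rangle .$$
To define $P_{\pi\pi'}$, let $A=Z_2\cap U_\pi(u/2)\cap U_{\pi'}(q)$. Then $P_{\pi\pi'}$ is the orthogonal projection in $\mathbb R^{Z_2}$ onto the span of $F_\pi\mathbf 1_A$ and the vectors $\mathbf 1_{A\cap C}$, $C\in\pi'$.

**Lemma 3.1** (Estimation with Few Errors). *Let $\Pi$ contain at most $2^d$ clusterings, each of cost at most $\beta$, and let $\vartheta$ be constant on the clusters of some $\pi^*\in\Pi$. If $r=\beta$, assume $|\Pi|=1$. Suppose that queries are independent, unbiased and in $[-2,2]$.*

*For $\Delta\in(0,1]$ and an integer $t\ge1$, Algorithm 1 takes at most $3\ell t$ rounds. With probability at least $1-1/(\ell^3T)$, it makes at most $60\ell^2r\sqrt t/\Delta$ queries, and*
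$$\#\{m\in U:|\hat\vartheta_m-\vartheta_m|>\Delta\}\le\frac{20\ell^2r}{\Delta\sqrt t}.$$

The proof is in Appendix B.

### 3.3 ELIMINATION

The remaining rounds are divided into epochs with parameters $t=1,2,4,\dots$. At the start of an epoch, each agent marks all $K$-subsets of $[d]$ as surviving. Playing a subset means setting its parents to $1$. A parent is *open* for an agent if some surviving subset omits it.

An epoch has phases $e=1,\dots,\ell$, with $\Delta_e=2^{-e}$. Each phase has two steps.

1. For each $j\in[d]$, run Peel with parameters $\Delta_e,t$ on the agents for which $j$ is open, padded to $3\ell t$ rounds. A queried agent plays a fixed surviving subset that omits $j$. Every other agent plays its default action.
2. Each agent values a subset $S$ at $\frac12\sum_{j\in S\text{ open}}\hat\theta_{m,j}$. It keeps the survivors whose value is within $d\Delta_e/2$ of the best survivor.

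Any final survivor becomes the default for the next epoch. The first default is arbitrary.

## 4 THEORETICAL RESULTS

**Theorem 4.1** (Regret Upper Bounds). *In the setting of Section 2,*
$$R^{\rm kn}=O\Big(\ell^8\beta\sqrt T+\frac{\ell^3M}{\gamma^2}\Big),\qquad R^{\rm un}=O\Big(\ell^8\big(\beta+\beta^{1/3}M^{5/12}\big)\sqrt T+\frac{\ell^3M}{\gamma^2}\Big).$$

The proof is in Appendix C. The first bound has the same dependence on cluster sizes as that of Wu et al. We include it to make the comparison self-contained.

### 4.1 LOWER BOUND FOR AN UNKNOWN PARTITION

**Theorem 4.2** (Regret Lower Bounds). *Let $d\ge32$, $2\le K\le d/2$, $\gamma\le d^{-2}$ and $T\ge\sqrt M$. Let $p$ be the largest prime with $4p^3\le d$, and let $n=\lfloor\log_pM\rfloor$. Assume $1\le n\le p$ and $2^{n+1}p\sqrt M\le\beta\le M$. Then*
$$R^{\rm un}=\Omega\Big(\frac{\beta^{1/3}M^{5/12}\sqrt T}{d^2(3n)^{n/4}}\Big),\qquad R^{\rm kn}=\Omega\Big(\frac{\beta\sqrt T}{d^2}\Big).$$

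The first bound is our main result. The second follows from a standard two-point argument. Both are proved in Appendix D.

**Corollary 4.3** (Exact Exponents). *Let $M\to\infty$ with $d=M^{o(1)}$ and $\log d/\log\log M\to\infty$. Let $2\le K\le d/2$, $\gamma=d^{-2}$ and $M\le T\le M^{O(1)}$. Then $2^{n+1}p\sqrt M=M^{1/2+o(1)}$. If $\beta=M^{\alpha+o(1)}$ lies between this value and $M$, then*
$$R^{\rm kn}=M^{\alpha+o(1)}\sqrt T,\qquad R^{\rm un}=M^{\max\{\alpha,\,(4\alpha+5)/12\}+o(1)}\sqrt T.$$

*Proof.* Bertrand's postulate gives $p\ge(d/32)^{1/3}$. Hence $1\le n\le p$ for large $M$, and $(3n)^n\le M^{\log(3n)/\log p}=M^{o(1)}$. Also $\ell=M^{o(1)}$ and $M/\gamma^2\le d^4\beta\sqrt T$. Now combine Theorems 4.1 and 4.2 with $R^{\rm un}\ge R^{\rm kn}$. □

*Remark 4.4.* Polylogarithmically many parents already give a polynomial gap. Take $d=\lceil\log^{10}M\rceil$ and $\beta=2^{n+1}p\sqrt M$, with $K,\gamma,T$ as in the corollary. Then $(3n)^{n/4}\le M^{3/40+o(1)}$. So $R^{\rm un}\ge M^{61/120-o(1)}\sqrt T$, whereas $R^{\rm kn}\le M^{1/2+o(1)}\sqrt T$.

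**Origin of the Exponent.** The following informal calculation guides Appendix D. Hide $s$ clusters of size $b$, containing $Q=sb$ agents in total. Perturb each cluster by $\pm\sqrt{\kappa/T}$, with independent signs and $\kappa<1$.

Ignoring these agents costs $Q\sqrt{\kappa T}$. For the same regret, the learner can test about $Q$ agents for all $T$ rounds. Because of the random signs, the evidence is of second order. Tested agents in hidden clusters contribute $\kappa^2Q^2/M$, and tested pairs in a common hidden cluster contribute $\kappa^2Q^3b/M^2$.

When $sb^2=M$, both terms equal $\kappa^2s$. Thus $\kappa\approx s^{-1/2}$ escapes detection and forces regret $s^{3/4}b\sqrt T$. With $\beta=s\sqrt b$, this is $\beta^{1/3}M^{5/12}\sqrt T$.

**Comparison to Prior Methods.** On this graph, the bound stated by Wu et al. is $\tilde O(d^3\beta\sqrt T)$ plus a clustering term. For $\alpha<5/8$, Corollary 4.3 shows that no algorithm attains this rate without the partition, even with a larger polynomial in $d$.

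Their suggestion to cluster single weights is valid under the stronger assumption that each weight is separated on its own. In our hard instances the two unknown weights are separated by less than $T^{-1/2}$. Testing each agent at that resolution would take longer than the horizon.

## 5 RELATED WORK

**Clustering of Bandits.** The sum of square roots of cluster sizes appears in Gentile et al. [2014] and, for federated learning, in Blaser et al. [2024]. Both cluster whole parameter vectors, so there is no partition of the parents to learn. Wu et al. state a lower bound for known subsets and known clusters. Lee et al. [2023] and Pal et al. [2023] study latent clusters with bounds that include a term of order $M\sqrt T$ in our notation. We know of no earlier bound that isolates the cost of the parent partition.

**Model Selection in Bandits.** Our lower bound uses a safe action that reveals nothing and a costly action that reveals something. This template, including the truncation of exploration, appears in Marinov and Zimmert [2021]; see also Lattimore [2015]. The price found by Marinov and Zimmert is governed by the logarithm of the number of policies. Here the logarithm of the number of candidate clusterings is at most $d=M^{o(1)}$, yet the price is polynomial in $M$.

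**Signal Detection.** Random-sign mixtures are a classical lower-bound device [Ingster and Suslina, 2003]. So is the fact that squared distance in dimension $D$ can be tested at scale $\sqrt D$ [Baraud, 2002]. Foster et al. [2019] use such quadratic estimates for model selection in bandits. Castro [2014] proves detection bounds for adaptive sensing under a total budget. Our bound also relies on the cap of $T$ samples per agent. The hard instances use the polynomial codes of Reed and Solomon [1960], and the outer loop of the algorithm is standard elimination [Even-Dar et al., 2006].

## 6 CONCLUSION AND LIMITATIONS

In the regime of Corollary 4.3, an unknown parent partition costs a factor of up to $M^{1/12+o(1)}$, and this factor is attained. The lower bound applies to any FedCCB class that contains our instances.

The upper bound is proved only for the parallel graph with independent Bernoulli parents and exact agreement within clusters. It needs $\beta$ and $\gamma$, takes time exponential in $d$, and is not optimized for communication. We do not determine the optimal dependence on $d$, or the exact exponent when $d$ is at most polylogarithmic in $M$.

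## References

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

E. Blaser, C. Li, and H. Wang. Federated linear contextual bandits with heterogeneous clients. *AISTATS*, 2024.

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

S. Feng and W. Chen. Combinatorial causal bandits. *AAAI*, 2023.

D. J. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. *ICML*, 2014.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

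F. Lattimore, T. Lattimore, and M. D. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.

I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 1960.

Z. Wu, W. Chen, Z. Xu, and F. Kong. Federated combinatorial causal bandits with heterogeneous causal influences.

# APPENDIX

Appendix A collects technical lemmas. Appendices B, C and D prove Lemma 3.1, Theorem 4.1 and Theorem 4.2, respectively.

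## A TECHNICAL LEMMAS

**Lemma A.1** (Hoeffding and Chernoff Bounds).

*(i) Let the coordinates of $\eta$ be independent centered averages, each of $\tau$ independent variables in $[-2,2]$. For a fixed vector $a$, we have $|\langle a,\eta\rangle|\le\|a\|_2\sqrt{\ell/\tau}$ with probability at least $1-2e^{-\ell/8}$.*

*(ii) A sum $B$ of independent indicators with mean $\mu$ satisfies*
$$\Pr(B\le\mu/2)\le e^{-\mu/8},\qquad\Pr(B\ge2\mu)\le e^{-\mu/3},\qquad\Pr(B\ge2\mu+x)\le e^{-x}.$$

**Lemma A.2** (Theorem 2.12 of Hall and Heyde [1980]). *A finite martingale difference sequence $(\zeta_i,\mathcal F_i)$ satisfies*
$$\mathbb E\Big(\sum_i\zeta_i\Big)^4=O\Big(\mathbb E\Big(\sum_i\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]\Big)^2+\sum_i\mathbb E\zeta_i^4\Big).$$

**Lemma A.3** (Sign Mixtures under Adaptive Sampling). *Suppose in addition that $|\zeta_i|\le\delta\le1/2$ and $\sum_i\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]\le V$ for a random variable $V$. With $\Lambda^\pm=\prod_i(1\pm\zeta_i)$,*
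$$-\mathbb E\log\frac{\Lambda^++\Lambda^-}2\le O\big(\mathbb EV^2+\delta\,\mathbb EV\big).$$

*Proof.* Put $S=\sum_i\zeta_i$ and $W=\sum_i\zeta_i^2$. We have the identity
$$-\log\frac{\Lambda^++\Lambda^-}2=-\frac12\sum_i\log(1-\zeta_i^2)-\log\cosh\Big(\sum_i\operatorname{artanh}\zeta_i\Big).$$
For $|x|\le1/2$, we have $-\log(1-x^2)\le x^2+x^4$ and $|\operatorname{artanh}x-x|\le|x|^3/2$. The function $\log\cosh x$ is 1-Lipschitz, and it is at least $x^2/2-x^4/12$ on $\mathbb R$. So the right side is at most
$$W/2+\delta W-S^2/2+S^4/12 .$$
Now $\mathbb ES^2=\mathbb EW\le\mathbb EV$, and Lemma A.2 gives $\mathbb ES^4=O(\mathbb EV^2+\delta^2\mathbb EV)$. □

## B PROOF OF LEMMA 3.1

By (1), every iteration at least halves $U$. There are therefore at most $\ell$ stages, counting step 3, and each takes at most $3t$ rounds. It suffices to show that each stage makes at most $6qt$ queries and at most $2q$ errors. An *error* is an estimate that is off by more than $\Delta$.

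Step 3 makes at most $w\tau=qt$ queries. If $\tau<\tau_0$, it involves at most $w=q$ agents. If $\tau=\tau_0$, Lemma A.1 shows that it makes no error, except with probability $2Me^{-\ell/8}$.

Now fix an iteration and condition on the past. The definitions give
$$wq\tau\Delta^2=100\ell^2r^2.\tag{2}$$
Since $\tau\Delta^2\le17\ell$, it follows that $wq\ge5\ell r^2$. Using $u>w\ge q$ and $r^2\ge\beta^2\ge M$, we obtain
$$w\ge fq\ge5\ell,\qquad f\cdot\Big(\frac u{2\beta}\Big)^2=\frac{wu}{4\beta^2}\ge\ell.\tag{3}$$
Call $\pi$ *bad* if $F_\pi$ has more than $2q$ errors on $U_\pi(u/2)$. We show that $\hat\pi$ is not bad.

**Good events.** By (3) and Lemma A.1, each of the following inequalities fails with probability at most $2e^{-\ell/8}$.

(a) $|Z_1|,|Z_2|\le2w$. For every cell $C$ of $U_{\pi^*}(u/2)$, we have $|Z_1\cap C|\ge f|C|/2$ and $|Z_2\cap C|\le2f|C|$.

(b) On every such cell, $|F_{\pi^*}-\vartheta|\le\sqrt{\ell/(\tau|Z_1\cap C|)}$. For every $m\in Z_2$, we have $|y_m-\vartheta_m|\le\sqrt{\ell/\tau}$.

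(c) For every bad $\pi$, at least $fq/2$ errors of $F_\pi$ lie in $Z_2\cap U_\pi(u/2)\cap U_{\pi^*}(q)$.

For (c), note that by (1) more than $q$ of the errors lie in $U_{\pi^*}(q)$, and that $F_\pi$ is independent of $Z_2$.

Assume (a)–(c). By (a), the iteration makes at most $6w\tau=6qt$ queries.

**Case 1: $|\Pi|=1$.** By (a), (b) and (1), the total squared error of $F_{\pi^*}$ on $U_{\pi^*}(u/2)$ is at most
$$\frac{2\beta^2}u\cdot\frac{2\ell}{\tau f}=\frac{4\ell\beta^2}{w\tau}.$$
By (2), this is at most $q\Delta^2$. So $\pi^*$ is not bad.

**Case 2: $|\Pi|>1$ and $\tau=\tau_0$.** Here $\sqrt{\ell/\tau}\le\Delta/4$, so (a) and (b) give $\mathrm{score}(\pi^*)\le\Delta/2$. By (b) and (c), every bad $\pi$ has score above $3\Delta/4$.

**Case 3: $|\Pi|>1$ and $\tau<\tau_0$.** Here $f=q/u$. We first bound the ranks of the projections.

A cell $C$ of $U_{\pi'}(q)$ has $\sqrt{|C|}>q/\beta$. So it meets $Z_2$ with probability at most
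$$\min\{1,f|C|\}\le\sqrt{|C|}\,\min\{\sqrt{q/u},\ \beta/q\}\le\sqrt{|C|}\,(\beta/u)^{1/3}.$$
The last step uses $\min\{a,a'\}\le a^{2/3}a'^{1/3}$. The expected number of cells that are met is thus at most $\beta^{4/3}u^{-1/3}$, and this bound is at least $1$. By Lemma A.1(ii), except with probability $e^{-\ell/2}$ for each $\pi'$,
$$\operatorname{rank}P_{\pi\pi'}\le1+2\beta^{4/3}u^{-1/3}+\ell/2\le D:=\ell\beta^{4/3}u^{-1/3}.$$

Next fix $\pi,\pi'$, and write $P=P_{\pi\pi'}$, $v=P(\vartheta-F_\pi)$, $\eta=y-\vartheta$ and $\eta'=y'-\vartheta$. Then
$$\langle y-F_\pi,P(y'-F_\pi)\rangle=\|v\|^2+\langle v,\eta+\eta'\rangle+\langle P\eta,\eta'\rangle .$$
Condition on $Z_1,Z_2$ and the answers used for the fits. Apply Lemma A.1(i) to $\langle v,\eta\rangle$, to $\langle v,\eta'\rangle$, and to the coordinates of $\eta$ in an orthonormal basis of the range of $P$. Then condition on $\eta$ and apply it to $\langle P\eta,\eta'\rangle$. On these events, the last two terms above have total absolute value at most
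$$2\|v\|\sqrt{\ell/\tau}+\ell\sqrt D/\tau\le\|v\|^2/2+\varepsilon,\qquad\varepsilon:=3\ell\sqrt D/\tau .$$

If $\pi=\pi^*$, then $\|v\|^2$ is at most the squared error of $F_{\pi^*}$ on $Z_2\cap U_{\pi^*}(u/2)$. By (a), (b) and (1), that is at most $(2\beta^2/u)(4\ell/\tau)$. Hence
$$\mathrm{score}(\pi^*)\le12\ell\beta^2/(u\tau)+\varepsilon .$$

If $\pi$ is bad, take $\pi'=\pi^*$. The vector $(\vartheta-F_\pi)\mathbf 1_A$ lies in the range of $P$, so it equals $v$. By (c), $\|v\|^2\ge fq\Delta^2/2$. Together with (2), this gives
$$\mathrm{score}(\pi)\ge fq\Delta^2/4-\varepsilon=25\ell^2r^2/(u\tau)-\varepsilon .$$

Finally, $r^2\ge\max\{\beta^2,\beta^{2/3}M^{5/6}\}$, and so
$$12\ell\beta^2+2\varepsilon u\tau=12\ell\beta^2+6\ell^{3/2}\beta^{2/3}u^{5/6}\le18\ell^2r^2.$$
Every bad $\pi$ therefore has a larger score than $\pi^*$.

**Failure probability.** Each stage uses $O(M4^d)$ events. The total failure probability is $O(\ell M4^de^{-\ell/8})$, which is at most $1/(\ell^3T)$ when $c_0$ is large enough. □

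## C PROOF OF THEOREM 4.1

**Candidates.** By Lemma A.1, with probability at least $1-1/T$ we have $\|\bar\theta_m-\theta_m\|_2\le\gamma/5$ for all $m$. Assumption 2.1 then gives $\pi_J=\mathcal C_J$ for every $J\in\mathcal P$. So each weight is constant on the clusters of some candidate, and Lemma 3.1 applies to every call, conditionally on the past.

Every epoch that starts has $t\le T$. For the analysis we let the last epoch finish. There are at most $\ell$ epochs, and hence at most $\ell^3$ calls. The candidates are correct and all calls succeed with probability at least $1-2/T$. The complementary event contributes at most $2M$ to the regret, so we assume success from now on.

**One epoch.** Parents that are not open belong to all survivors, so they cancel in every comparison. Suppose an agent's estimates are free of errors through phase $e$. Then in each phase $e'\le e$, all differences between its survivors are estimated within $d\Delta_{e'}/2$. By induction an optimal subset survives, and all survivors of phase $e$ have gap at most $d\Delta_e$.

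Let $g_m=2d\Delta_e$ if agent $m$ first receives an error in phase $e$, and let $g_m=d\Delta_\ell$ if it never does. The set of survivors only shrinks, and all gaps are at most $1\le2d\Delta_1$. So a query in phase $e$ has gap at most $2d\Delta_e+g_m$, and the next default has gap at most $g_m$. Lemma 3.1 gives
$$\sum_mg_m\le\sum_{e=1}^\ell2d\Delta_e\cdot d\cdot\frac{20\ell^2r}{\Delta_e\sqrt t}+Md2^{-\ell}\le\frac{41d^2\ell^3r}{\sqrt t}.\tag{4}$$

The epoch lasts $3d\ell^2t$ rounds. Its queries therefore cost at most
$$\sum_{e=1}^\ell2d\Delta_e\cdot d\cdot\frac{60\ell^2r\sqrt t}{\Delta_e}+3d\ell^2t\sum_mg_m=O(d^3\ell^5r\sqrt t).$$
For $t\ge2$, its default plays obey the same bound, by (4) for the previous epoch. For $t=1$ they cost at most $3d\ell^2M$.

Sum over $t=1,2,4,\dots\le T$, add $MT_0$, and use $d\le\ell$. This proves both bounds. □

## D PROOF OF THEOREM 4.2

### THE INSTANCES

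Identify $p^n$ of the agents with the polynomials of degree less than $n$ over $\mathbb F_p=\{0,\dots,p-1\}$. Write $m(z)$ for the value of agent $m$ at $z$. Call the other agents *spare*.

Let $\rho=1/(4d)$ and $\Delta=\rho\delta/2$, where $\delta\in(0,1/2]$ is chosen later. There are four kinds of parents.

- **Decision parents.** Parents $1$ and $2$ have weights $\rho+\Delta+2\Delta\xi_m$ and $\rho+\Delta-2\Delta\xi_m$, where $\xi_m\in\{-1,0,1\}$.
- **Gated markers.** For each $(z,z',a)\in\mathbb F_p^3$ there is a parent with weight $\rho(1+m(z'))/p$ if $m(z)=a$, and weight $0$ otherwise.
- **Plain markers.** For each $z\in\mathbb F_p$ there is a parent with weight $\rho(1+m(z))/p$.
- **Reference parents.** All other parents have weight $\rho$. Since $p^3+p+1\le d/2$, there are at least $K-1$ of them.

The sums $1+m(z)$ are taken in the integers. Spare agents have $\xi_m=0$ and weight $0$ on every marker. All weights are nonnegative, and $\|\theta_m\|_1\le d\rho+2\Delta\le1/2$. Only $\xi$ varies between instances.

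Distinct marker weights differ by at least $\rho/p\ge d^{-2}\ge\gamma$. A single marker has at most $p+1$ clusters, so its cost is at most $\sqrt{(p+1)M}\le\beta$. Hence any marker or reference parent can form a subset by itself. In particular, the *null instance* $\xi\equiv0$ is admissible for the partition into singletons.

### ONE STEP

For an action, let $x_j=\mathbb E[X_j]$, and put $\phi=2-x_1-x_2\in[0,2]$.

**Lemma D.1.** *(i) The gap of the action is at least $\Delta\phi$ if $\xi_m=0$, and at least $\Delta(1/2-\phi)$ if $\xi_m=\pm1$.*

*(ii) The likelihood ratio of $(X,Y)$ under $\xi_m$, relative to $\xi_m=0$, equals $1+\xi_m\zeta$ for a function $\zeta=\zeta(X,Y)$. Under $\xi_m=0$ we have $|\zeta|\le\delta$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le\delta^2\phi$.*

*Proof.* (i) Put $\bar x_j=x_j-1/2$. Up to an additive constant, the expected reward is $\sum_j\theta_{m,j}\bar x_j$. We have $\sum_j\max\{\bar x_j,0\}\le K/2$, and $0\le\theta_{m,j}\le\rho$ for $j\ge3$. So the reward is at most
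$$\rho K/2+(\theta_{m,1}-\rho)\bar x_1+(\theta_{m,2}-\rho)\bar x_2 .$$

If $\xi_m=0$, setting both decision parents and $K-2$ reference parents to $1$ gives $\rho K/2+\Delta$. The gap is therefore at least $\Delta(1-\bar x_1-\bar x_2)=\Delta\phi$.

If $\xi_m=1$, setting parent $1$ and $K-1$ reference parents to $1$ gives $\rho K/2+3\Delta/2$. The gap is at least $3\Delta(1/2-\bar x_1)+\Delta\bar x_2\ge\Delta(1/2-\phi)$. The case $\xi_m=-1$ is symmetric.

(ii) Let $\mu$ be the mean of $Y$ given $X$ when $\xi_m=0$, and put $G=\rho\delta(X_1-X_2)$. In general the mean is $\mu+\xi_mG$. So $\zeta=G/\mu$ if $Y=1$ and $\zeta=-G/(1-\mu)$ if $Y=0$, with $\zeta=0$ when $G=0$. This has conditional mean zero.

Since $\rho|X_1-X_2|\le\mu\le1/2$, we get $|\zeta|\le\delta$. When $G\ne0$, we also get
$$\mathbb E[\zeta^2\mid X]=\frac{G^2}{\mu(1-\mu)}\le2\rho\delta^2|X_1-X_2|\le\delta^2(2-X_1-X_2).$$
Averaging over $X$ finishes the proof. □

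### A RANDOM PARTITION

Let $h\in\{0,\dots,n\}$ be the largest integer with $h\equiv n\pmod3$ and $2^{n+1}p^{h/2}\sqrt M\le\beta$. It exists by the assumption on $\beta$. Put
$$k=(n-h)/3,\qquad s=p^{k+h},\qquad Q=p^{2k+h}.$$

Draw $2k+h$ distinct points $z_1,\dots,z_k,z'_1,\dots,z'_k,z''_1,\dots,z''_h$ of $\mathbb F_p$ uniformly. Draw $a_1,\dots,a_k\in\mathbb F_p$ independently and uniformly. Call this draw $\omega$.

Let $J_\omega$ consist of the two decision parents, the gated markers $(z_i,z'_i,a_i)$, and the plain markers $z''_i$. Let $\mathcal P_\omega$ consist of $J_\omega$ and singletons.

A polynomial agent is *hidden* if $m(z_i)=a_i$ for all $i\le k$. Group the hidden agents into *hidden clusters* according to their values at all the points $z'_i$ and $z''_i$. The values of a uniform polynomial at $2k+h\le n$ distinct points are independent and uniform. So there are $Q$ hidden agents, forming $s$ clusters of size $p^k$.

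Give each hidden cluster an independent uniform sign, and let $\xi_m$ be the sign of the cluster of $m$. Put $\xi_m=0$ for all other agents.

**Lemma D.2.** *Every instance obtained in this way lies in $\mathcal I_{\mathcal P_\omega}$. Moreover, for all agents $m\ne m'$,*
$$\Pr_\omega(m\text{ is hidden})\le p^{-k},\qquad\Pr_\omega(m,m'\text{ share a hidden cluster})\le n^np^{-n}.$$

*Proof.* An agent is hidden exactly when all $k+h\ge1$ of its marker weights in $J_\omega$ are nonzero. In that case those weights identify its hidden cluster. So the marker weights in $J_\omega$ determine $\xi_m$. Two agents that differ on $J_\omega$ therefore differ on a marker, which gives Assumption 2.1.

For a uniform polynomial, the markers in $J_\omega$ are independent. For each marker, consider the sum of the square roots of the probabilities of its values. This is $\sqrt{1-1/p}+p\cdot p^{-1}\le2$ for a gated marker, and $\sqrt p$ for a plain one. These sums multiply across independent markers. Including the spare agents, the cost is at most $(2^kp^{h/2}+1)\sqrt M\le\beta$. This gives Assumption 2.2.

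Spare agents are never hidden. Given the points, a polynomial agent is hidden with probability $p^{-k}$. For $m'$ to share its cluster, $m-m'$ must also vanish at all $2k+h$ points. This nonzero polynomial has fewer than $n\le p$ roots, so that happens with probability at most $(n/p)^{2k+h}$. The product is at most $n^np^{-n}$. □

### INDISTINGUISHABILITY

Fix an algorithm. Order its $MT$ steps by round and then by agent. Let $N$ be the sum of $\phi$ over all steps, and let $\mathcal E=\{N\le QT/4\}$. Lemma D.1(i) has two consequences.

- In the null instance, the total gap is at least $\Delta N$. This exceeds $\Delta QT/4$ on $\mathcal E^c$.
- In any instance of Lemma D.2, the total gap is at least $\Delta(QT/2-N)$. This is at least $\Delta QT/4$ on $\mathcal E$.

Stop the transcript at the first action that takes the running sum of $\phi$ above $QT/4$. Record that action but not its outcome. The stopped transcript determines whether $\mathcal E$ occurs. Let $N_m$ be the sum of $\phi$ over the completed steps of agent $m$. Then
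$$N_m\le2T,\qquad\sum_mN_m\le QT/4.\tag{5}$$

Let $\mathbb P_0$ be the law of the stopped transcript in the null instance. Let $\mathbb P_\omega$ be its law given $\omega$, averaged over the signs, and let $\bar{\mathbb P}=\mathbb E_\omega\mathbb P_\omega$. The signs are independent, so Lemma D.1(ii) gives
$$\frac{d\mathbb P_\omega}{d\mathbb P_0}=\prod_{C\text{ hidden}}\frac{\Lambda_C^++\Lambda_C^-}2 .$$
Here $\Lambda_C^\pm$ is the product of $1\pm\zeta$ over the completed steps of agents in $C$.

Whether a step is completed is decided before its outcome is drawn. Under $\mathbb P_0$, these variables $\zeta$, extended by zero to all other steps, therefore form a martingale difference sequence. Their conditional variances sum to at most $\delta^2N_C$, where $N_C=\sum_{m\in C}N_m$. Convexity of relative entropy and Lemma A.3 yield
$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})=O\Big(\mathbb E_0\mathbb E_\omega\sum_{C\text{ hidden}}\big(\delta^4N_C^2+\delta^3N_C\big)\Big).$$

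The null instance does not depend on $\omega$, so we may average over $\omega$ with the counts $N_m$ fixed. Note that $p^{-k}Q=p^{-n}Q^2=s$. Lemma D.2 and (5) give
$$\mathbb E_\omega\sum_CN_C\le sT/4,$$
$$\mathbb E_\omega\sum_CN_C^2\le p^{-k}\sum_mN_m^2+n^np^{-n}\Big(\sum_mN_m\Big)^2\le n^nsT^2 .$$

Choose $\delta^2=c_1/(T\sqrt{n^ns})$ for an absolute constant $c_1\le1/4$. Since $T\ge\sqrt M\ge\sqrt s$,
$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})=O\big(c_1^2+c_1^{3/2}s^{1/4}T^{-1/2}\big)\le1/2$$
when $c_1$ is small enough. Pinsker's inequality now gives $\mathbb P_0(\mathcal E^c)+\bar{\mathbb P}(\mathcal E)\ge1/2$. Hence some admissible instance has regret at least
$$\frac{\Delta QT}{16}=\Omega\Big(\frac{Qs^{-1/4}\sqrt T}{d\,n^{n/4}}\Big)=\Omega\Big(\frac{p^{7n/12+h/6}\sqrt T}{d\,n^{n/4}}\Big).$$

It remains to express this in terms of $M$ and $\beta$. We have $p^n\ge M/p$ and
$$p^{h/2}\ge\frac{\beta}{2^{n+1}p^{3/2}\sqrt M}.$$
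The latter follows from maximality when $h<n$, and from $\beta\le M$ when $h=n$. Thus
$$p^{7n/12+h/6}\ge2^{-(n+1)/3}p^{-13/12}\beta^{1/3}M^{5/12}.$$
Since $p^{13/12}\le d$ and $2^{1/3}\le3^{1/4}$, the bound on $R^{\rm un}$ follows.

### THE KNOWN PARTITION

Let $h'\in\{1,\dots,n\}$ be the largest integer with $2p^{h'/2}\sqrt M\le\beta$. As above, $p^{h'/2}\ge\beta/(2\sqrt{pM})$.

Put the decision parents and $h'$ fixed plain markers into one subset, and make all other parents singletons. These markers split the polynomial agents into $p^{h'}$ clusters of size $b=p^{n-h'}$. Give each cluster an independent uniform value $\xi_C\in\{0,1\}$. As in Lemma D.2, every such instance is admissible. Take $\delta^2=1/(4bT)$.

Fix a cluster $C$ and the values of all other clusters. We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So by Lemma D.1(ii), the relative entropy of the transcript under $\xi_C=0$ with respect to that under $\xi_C=1$ is at most $2\delta^2bT=1/2$.

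Apply Pinsker's inequality to the event that the agents of $C$ have total $\phi$ at most $bT/4$. By Lemma D.1(i), their regret, averaged over $\xi_C$, is at least $\Delta bT/16$. Averaging over the other clusters and summing over $C$ gives
$$R^{\rm kn}\ge\frac{p^{h'}\Delta bT}{16}=\frac{p^{(h'+n)/2}\sqrt T}{256d}\ge\frac{\beta\sqrt T}{512\,dp}.$$
Since $p\le d$, this completes the proof. □
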